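\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Strategy-proof and Envy-free House Allocation with Free Disposal:\\
A Polylogarithmic Efficiency Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the random assignment of indivisible objects to $n$ agents who report strict rankings. Strategy-proofness and envy-freeness, both in the sense of stochastic dominance, rule out even very weak forms of exact efficiency. The known mechanisms with both properties stay close to equal division, and at some profiles every agent could be made $n/2$ times better off. We ask how much efficiency really has to be given up.

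We show that a polylogarithmic factor suffices if objects may be left unassigned. We construct an exactly strategy-proof and envy-free mechanism such that, at every profile, no other assignment improves the agents by a factor above $O(\log^3 n)$ on average. It therefore approximates the maximum Nash welfare within this factor, for all nonnegative utilities consistent with the rankings. Envy-freeness alone forces an average factor of $\Omega(\log n)$. A polynomial-time variant achieves $O(\log^4 n)$. Another mechanism in the same family assigns, in expectation, an $\Omega(1/\log n)$ fraction of a maximum matching. A third gives every agent her top choice with probability $\Omega(1/\sqrt{n\log n})$ whenever the top choices are distinct. The best such guarantee is $2/n$ when there are $n$ objects and all must be assigned.
\end{abstract}

\section{Introduction}

In the house allocation problem, indivisible objects are distributed without money among agents who each want one of them. Dormitory rooms, school seats and public housing are familiar examples. Agents submit rankings, and a lottery settles their competing claims. A designer would like the lottery to be truthful, fair and efficient.

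The two standard mechanisms each miss one of these goals. \emph{Random Serial Dictatorship} (RSD) is strategy-proof and ex-post efficient, but an agent may envy the lottery of another. The \emph{Probabilistic Serial} (PS) mechanism of \citet{BM01} is envy-free and ordinally efficient, but it can be manipulated. \citet{Nes17} proved that no strategy-proof and envy-free mechanism is ex-post efficient.

\citet{SP23} proposed to keep strategy-proofness and envy-freeness in their strongest forms and to ask how much efficiency remains. They showed that such a mechanism cannot always give agents their top choices when those choices are distinct. They also found a family of mechanisms, based on pairwise exchanges, that improve on equal division. \citet{BE23} made the negative result quantitative. If $n$ objects must all be assigned, then at some profile with distinct top choices, some agent gets hers with probability at most $2/n$.

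The mechanisms constructed in these two papers never give an agent an object with probability above $2/n$. So if the agents have distinct top choices and care about little else, all of them could be $n/2$ times better off. For PS the corresponding factor is at most $\ln n+1$ \citep{GTV25}. Does insisting on both axioms force a polynomial loss of efficiency?

\subsection{Our Contributions}

We show that it does not, provided that objects may be left unassigned. We work in the usual model with an outside option. In that model every strategy-proof and envy-free mechanism is already wasteful \citep{BE23}. Our mechanisms leave objects unassigned even when all objects are acceptable.

The \emph{efficiency loss} of a mechanism is the largest average factor by which another assignment can improve the agents, over all profiles (Definition~\ref{def:loss}). Put $L=\lceil\log_2 n\rceil+1$. We construct ordinal, exactly strategy-proof and exactly envy-free mechanisms with the following guarantees, for any number of objects.

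\begin{enumerate}
\item \emph{Efficiency.} Our main mechanism has efficiency loss at most $4L^3$ (Theorem~\ref{thm:main}). This also bounds its approximation of Pareto efficiency and of Nash welfare. With at least $n$ objects, every envy-free mechanism has loss at least $\ln n$. A polynomial-time variant has loss $O(L^4)$ (Theorem~\ref{thm:poly}).
\item \emph{Size.} A second mechanism assigns, in expectation, at least a $1/(8L+1)$ fraction of a maximum matching (Theorem~\ref{thm:size}).
\item \emph{Top choices.} A third gives every agent her top choice with probability at least $1/(12\sqrt{nL})$ when the top choices are distinct (Theorem~\ref{thm:individual}). A vanishing amount of waste is enough to break the $2/n$ bound (Corollary~\ref{cor:waste}).
\end{enumerate}

All of them are built from \emph{rationing mechanisms}. Each object $a$ has a ration $1/d_a$. An agent goes down her list and takes one ration of each object, until she has collected a quota $\tau$ of probability. It is natural to let $d_a$ be the number of agents who get as far as $a$. But an agent can influence that number by crowding other objects and pushing their users towards $a$.

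We therefore hide the report of every agent who might reach $a$, and assume that she competes for all objects. This assumption may push further agents towards $a$, and we hide their reports too. Section~\ref{sec:axioms} shows that both axioms hold exactly once this process stops. The danger is that it may absorb all agents and return equal division. Section~\ref{sec:efficiency} shows that it stops early for all but $O(\tau n\log n)$ objects. This is nearly optimal, since $n$ identical agents need $\tau n$ objects to fill their quotas.

\subsection{Other Related Work}

One line of research relaxes the axioms. RSD and PS become equivalent when objects have many copies \citep{CK10}, and truthful reporting in PS then becomes optimal for an agent with a fixed utility function \citep{KM10}. In finite markets, RSD is envy-free up to a factor of $\sqrt2$ \citep{Con26}.

Another line relaxes efficiency. \citet{Imm17} introduced approximate Pareto efficiency for matching markets and gave a logarithmic lower bound for PS. \citet{GTV25} proved a matching upper bound, and Lemma~\ref{lem:prices} adapts their accounting argument. \citet{CGG13} showed that discarding resources can replace payments in the design of truthful mechanisms for divisible goods. For matching, \citet{Abe20} gave a truthful mechanism that guarantees each agent a $2^{-O(\sqrt{\log n})}$ fraction of her utility in the Nash bargaining solution. The mechanisms of these last two papers ask for cardinal utilities.

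With outside options, a $1-1/e$ fraction of a maximum matching is attainable under envy-freeness alone \citep{BM15} or under strategy-proofness alone \citep{Kry19}. \citet{Mar16} and \citet{BE26} study the waste forced by strategy-proofness together with weaker fairness axioms.

Uniform quantity rationing is a classical idea \citep{Dre75,Spr91}. The approach of making each agent an offer that ignores her report, while arranging for the offers to agree, appears in the auctions of \citet{GH03}. There the offers agree with high probability. Here they always agree among the agents who use them.

\section{Preliminaries}

\subsection{Model and Notation}

There is a set $N$ of $n\ge2$ agents and a finite set $O$ of objects. The preference of agent $i$ consists of a set $A_i\subseteq O$ of acceptable objects and a strict ranking $\succ_i$ of $A_i$. A \emph{profile} lists the preferences of all agents. The sets
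\[
U_i(a)=\{b\in A_i: b\succeq_i a\},\qquad a\in A_i,
\]
are the \emph{upper contour sets} of $i$. Following \citet{SP23}, a profile is \emph{contention-free} if the agents have $n$ distinct top choices.

A \emph{random assignment} is a nonnegative matrix $P=[P_{i,a}]$ whose rows and columns sum to at most one, with $P_{i,a}=0$ for $a\notin A_i$. By the Birkhoff--von Neumann theorem it is a lottery over matchings. We write $P_i(S)=\sum_{a\in S}P_{i,a}$. A \emph{mechanism} maps profiles to random assignments. The \emph{classical domain} is the case in which $|O|=n$ and all objects are acceptable. There, \emph{equal division} sets every entry to $1/n$.

Throughout, $L=\lceil\log_2 n\rceil+1$, so that $2n\le 2^L<4n$. A power of two means one of $1,2,4,\dots$. We abbreviate $K\cup\{j\}$ to $K+j$. Vectors are compared coordinatewise, and $M\vee x$ is the vector with coordinates $\max\{M_a,x\}$.

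\subsection{Properties of Mechanisms}

Write $P_i\ge_i Q_j$ if $P_i(S)\ge Q_j(S)$ for every upper contour set $S$ of agent $i$.\footnote{A truthful agent never receives an unacceptable object. So this is first-order stochastic dominance for her full ranking, including the outside option and the objects below it.} A mechanism \emph{weakly dominates} another if every agent prefers it in this sense at every profile.

\paragraph{Incentives.} A mechanism is \emph{strategy-proof} if $P_i\ge_i P'_i$ whenever $P$ is its outcome at some profile and $P'$ is its outcome after $i$ alone changes her report.

\paragraph{Fairness.} A mechanism is \emph{envy-free} if its outcome always satisfies $P_i\ge_i P_j$ for all $i,j$. It is \emph{anonymous} and \emph{neutral} if it commutes with renaming agents and objects, respectively. All four properties are preserved when mechanisms are averaged with fixed weights.

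\paragraph{Efficiency.} For two random assignments, let $\rho_i(Q,P)$ be the smallest $\rho\ge0$ such that $Q_i(S)\le\rho P_i(S)$ for all upper contour sets $S$ of $i$. It is infinite if there is no such $\rho$.

\begin{definition}[Efficiency Loss]\label{def:loss}
A mechanism has \emph{efficiency loss} at most $\gamma$ if, at every profile, its outcome $P$ satisfies
\[
\frac1n\sum_{i\in N}\rho_i(Q,P)\le\gamma\qquad\text{for every random assignment }Q.
\]
\end{definition}

This ordinal notion controls the usual cardinal ones. Call utilities $u_i:A_i\to\mathbb R_{\ge0}$ \emph{consistent} if they weakly decrease along $\succ_i$. The outside option is worth zero, and $u_i(P_i)=\sum_{a\in A_i}u_i(a)P_{i,a}$. The \emph{Nash welfare} of $P$ is $\prod_i u_i(P_i)^{1/n}$.

\begin{lemma}\label{lem:cardinal}
Let $P$ be an outcome of a mechanism with efficiency loss at most $\gamma$, and fix any consistent utilities. No random assignment gives every agent more than $\gamma$ times her utility in $P$. The Nash welfare of $P$ is at least $1/\gamma$ times the maximum.
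\end{lemma}

\begin{proof}
Each $u_i$ is a nonnegative combination of indicator functions of upper contour sets. Hence $u_i(Q_i)\le\rho_i(Q,P)\,u_i(P_i)$. The minimum and the geometric mean of the numbers $\rho_i(Q,P)$ are at most their average.
\end{proof}

\section{Lower Bounds}

We first record the loss that envy-freeness forces, and the loss of the known mechanisms. Both observations are elementary.

\begin{proposition}\label{prop:lower}
\leavevmode
\begin{enumerate}
\item If $|O|\ge n$, every envy-free mechanism has efficiency loss at least $\sum_{r=1}^n1/r>\ln n$.
\item On the classical domain, a mechanism whose entries never exceed $2/n$ has efficiency loss at least $n/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (1), let all agents accept all objects and rank them identically. Envy-freeness makes the rows of $P$ equal, so each agent gets one of the top $r$ objects with probability at most $r/n$. Let $Q$ give the $r$th object to agent $r$. Then $\rho_r(Q,P)\ge n/r$. For (2), take a contention-free profile and let $Q$ give every agent her top choice.
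\end{proof}

Part (2) covers equal division. It covers all pairwise exchange mechanisms, in which an agent starts with $1/n$ of each object and receives at most $1/(n(n-1))$ of it from each other agent \citep{SP23}. It also covers the mechanism of \citet{BE23}, which serves one random dictator and divides the remaining objects equally.

\section{Rationing Mechanisms}

\subsection{Forecasts and Rations}

Fix a \emph{quota} $\tau\in(0,1]$. We read a vector $d\in(0,\infty)^O$ as saying that $d_a$ agents share object $a$, so that its ration is $1/d_a$. Agent $j$ \emph{reaches $a$ under $d$} if
\[
a\in A_j\qquad\text{and}\qquad\sum_{b\,\succ_j\,a}\frac1{d_b}<\tau .
\]
In words, the rations of the objects she prefers to $a$ do not fill her quota. If she reaches $a$ under $d$, then she reaches it under every $d'\ge d$.

A forecast estimates $d$ when the reports of a set $K$ of agents are hidden.

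\begin{definition}[Forecast]
A \emph{forecast} $\Phi$ assigns to every profile and every nonempty $K\subseteq N$ a vector $\Phi(K)\in(0,\infty)^O$ with two properties.
\begin{enumerate}
\item \emph{Independence:} $\Phi(K)$ does not depend on the reports of the agents in $K$.
\item \emph{Monotonicity:} $\Phi(K)\le\Phi(K')$ whenever $K\subseteq K'$.
\end{enumerate}
A nonempty set $K$ is \emph{$a$-closed} if no agent $j\notin K$ reaches $a$ under $\Phi(K+j)$.
\end{definition}

\begin{lemma}\label{lem:closure}
Every nonempty $K$ has an $a$-closed superset $C_a(K)$ that is contained in all its $a$-closed supersets. This set does not depend on the reports of the agents in $K$.
\end{lemma}

\begin{proof}
Start from $K'=K$. While some $j\notin K'$ reaches $a$ under $\Phi(K'+j)$, add her to $K'$. The final set is $a$-closed.

Suppose that $K'$ lies in an $a$-closed set $K''$ when $j$ is added. By monotonicity, $j$ reaches $a$ under $\Phi(K''+j)$, so $j\in K''$. Hence the final set lies in every $a$-closed superset of $K$. The procedure reads only reports from outside $K$ and forecasts for supersets of $K$, which proves the last claim.
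\end{proof}

We call $\Phi$ \emph{safe} if $|C_a(K)|\le\Phi_a(K)$ for every profile, object $a$ and nonempty $K$. That is, the forecast is at least as large as the set of competitors to which it leads.

\begin{definition}[Rationing Mechanism]
Given a quota $\tau$ and a safe forecast, let $d^i_a=|C_a(\{i\})|$. The \emph{rationing mechanism} sets
\[
P_{i,a}=\min\Big\{\frac1{d^i_a},\ \tau-\sum_{b\,\succ_i\,a}\frac1{d^i_b}\Big\}
\]
if $i$ reaches $a$ under $d^i$, and $P_{i,a}=0$ otherwise.
\end{definition}

For every set $S$ of objects we then have
\begin{equation}\label{eq:menu}
P_i(S)\le\min\Big\{\tau,\ \sum_{a\in S}\frac1{d^i_a}\Big\},
\qquad\text{with equality if $S$ is an upper contour set of $i$.}
\end{equation}

\subsection{Fairness and Incentives}\label{sec:axioms}

Different agents may be offered different rations. The next lemma shows that an agent who takes some of an object is offered the largest ration of it.

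\begin{lemma}\label{lem:agree}
If $j$ reaches $a$ under $d^j$, then $j\in C_a(\{i\})$ and $d^j_a\le d^i_a$ for every agent $i$.
\end{lemma}

\begin{proof}
Let $K=C_a(\{i\})$. Safety and monotonicity give $d^j\le\Phi(\{j\})\le\Phi(K+j)$. So $j$ reaches $a$ under $\Phi(K+j)$. Since $K$ is $a$-closed, $j\in K$. Lemma~\ref{lem:closure} now gives $C_a(\{j\})\subseteq K$.
\end{proof}

\begin{theorem}\label{thm:axioms}
Every rationing mechanism produces random assignments, and it is strategy-proof and envy-free.
\end{theorem}

\begin{proof}
Each row sums to at most $\tau$. Fix an object $a$, and let $R$ be the set of agents $j$ who reach $a$ under $d^j$. By Lemma~\ref{lem:agree}, $d^i_a\ge|R|$ for every $i$. Only members of $R$ receive $a$, and each receives at most $1/|R|$. So each column sums to at most one.

By Lemma~\ref{lem:closure}, $d^i$ does not depend on the report of $i$. Let $S$ be one of her true upper contour sets. The bound in \eqref{eq:menu} holds for every report, and the truthful report attains it. This proves strategy-proofness.

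For envy-freeness, fix another agent $j$. If $P_i(S)=\tau$, then $P_i(S)\ge P_j(S)$. Otherwise $i$ reaches every $a\in S$ and takes its full ration. Lemma~\ref{lem:agree} then gives
\[
P_{i,a}=1/d^i_a\ge1/d^j_a\ge P_{j,a}\qquad\text{for all }a\in S.\qedhere
\]
\end{proof}

\subsection{The Best Rationing Mechanism}

The constant forecast $\Phi_a(K)=n$ is safe. We now construct the smallest safe forecast. Whether $K'$ is $a$-closed depends on the forecast only at sets larger than $K'$. We may therefore define, by downward recursion on $|K|$,
\begin{equation}\label{eq:star}
\Phi^*_a(K)=\min\big\{|K'| : K\subseteq K'\subseteq N,\ \text{no $j\notin K'$ reaches $a$ under }\Phi^*(K'+j)\big\}.
\end{equation}
The set $K'=N$ always qualifies.

\begin{theorem}\label{thm:best}
$\Phi^*$ is a safe forecast. Its rationing mechanism $\varphi^\tau$ is anonymous and neutral, and weakly dominates every rationing mechanism with quota $\tau$.
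\end{theorem}

\begin{proof}
Independence follows by downward induction, because the condition on $K'$ uses only reports from outside $K'$. Monotonicity holds because enlarging $K$ leaves fewer candidates $K'$. By Lemma~\ref{lem:closure}, $\Phi^*_a(K)=|C_a(K)|$, so $\Phi^*$ is safe. The definition is symmetric in agents and in objects.

Let $\Phi$ be another safe forecast, with closures $C^\Phi_a$. We show by downward induction that
\[
\Phi^*_a(K)\le|C^\Phi_a(K)|\le\Phi_a(K).
\]
The second inequality is safety. For the first, put $K'=C^\Phi_a(K)$. No $j\notin K'$ reaches $a$ under $\Phi(K'+j)$, and $\Phi^*(K'+j)\le\Phi(K'+j)$ by induction. So $K'$ is a candidate in \eqref{eq:star}. Taking $K=\{i\}$ shows that $\varphi^\tau$ offers weakly larger rations, and \eqref{eq:menu} gives dominance.
\end{proof}

\subsection{Efficiency in Rationing Mechanisms}\label{sec:efficiency}

Fix a profile and a quota $\tau=2^{-s}$ with $s\in\{0,\dots,L\}$. To bound $\Phi^*$, we sort the objects into classes according to how congested they are. The classes depend on all reports and are used only in the analysis.

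\begin{lemma}\label{lem:classes}
There is a vector $M\in\{1,2,4,\dots,2^L\}^O$ with the following properties. Here $\ell$ is any power of two and $B_\ell=\{a:M_a=2\ell\}$.
\begin{enumerate}
\item If $\ell\ge M_a$, then at most $\ell/2$ agents reach $a$ under $M\vee4\ell$.
\item If $a\in B_\ell$, then more than $\ell/2$ agents reach $a$ under $M\vee4\ell$.
\item If $\ell\ge1/\tau$, then each agent reaches at most $4\ell\tau$ objects of $B_\ell$ under $M\vee4\ell$, and $|B_\ell|\le8n\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\ell=2^{L-1},\dots,2,1$ in turn. At step $\ell$, form the vector that equals $M_b$ on objects already classified and $4\ell$ on all others. Set $M_a=2\ell$ for each unclassified object that more than $\ell/2$ agents reach under this vector. At the end, set $M_a=1$ for the remaining objects.

Objects classified before step $\ell$ have $M_b\ge4\ell$, and all others have $M_b\le2\ell$. So the vector used at step $\ell$ is $M\vee4\ell$. This proves (2), and it proves (1) for $\ell<2^L$. For $\ell\ge2^L$, (1) holds because $\ell/2\ge n$.

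For (3), every object of $B_\ell$ has ration $1/(4\ell)$ under $M\vee4\ell$. The number $4\ell\tau$ is an integer, and that many such rations fill the quota. This bounds the number of objects that one agent reaches. Together with (2), it gives $|B_\ell|\,\ell/2\le4\ell\tau n$.
\end{proof}

The main step is to show that the recursion \eqref{eq:star} stays below a bound that does not grow with its depth.

\begin{lemma}\label{lem:key}
For every object $a$ and nonempty $K\subseteq N$, we have $\Phi^*_a(K)\le\max\{M_a,\,2|K|\}$.
\end{lemma}

\begin{proof}
Assume that the claim holds for all objects and all sets larger than $K$. Let $k=\max\{M_a,2|K|\}$, and let $\ell$ be the power of two with $\ell\le k<2\ell$. Since $M_a$ is a power of two, $\ell\ge M_a$.

Let $J$ be the set of agents who reach $a$ under $M\vee4\ell$, and put $K'=K\cup J$. By Lemma~\ref{lem:classes}(1),
\[
|K'|\le k/2+\ell/2\le k .
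\]
Consider any $j\notin K'$. The set $K'+j$ is larger than $K$ and has at most $k+1\le2\ell$ members. By induction, $\Phi^*(K'+j)\le M\vee4\ell$. Since $j\notin J$, she does not reach $a$ under $\Phi^*(K'+j)$. So $K'$ is a candidate in \eqref{eq:star}, and $\Phi^*_a(K)\le k$.
\end{proof}

For $s\ge1$, call $B^s=\{a:M_a>2^s\}$ the set of \emph{blocked} objects at quota $2^{-s}$. Here $M$ is the vector constructed for that quota.

\begin{theorem}\label{thm:blocked}
Let $\tau=2^{-s}$ with $1\le s\le L$. At every profile, $|B^s|\le8n\tau(L-s)$. The outcome $P$ of $\varphi^\tau$ satisfies $P_i(U_i(a))=\tau$ for every agent $i$ and every $a\in A_i\setminus B^s$.
\end{theorem}

\begin{proof}
The set $B^s$ is the union of the $L-s$ classes $B_\ell$ with $2^s\le\ell\le2^{L-1}$. Lemma~\ref{lem:classes}(3) bounds each of them. For $a\notin B^s$, Lemma~\ref{lem:key} gives
\[
d^i_a=\Phi^*_a(\{i\})\le\max\{M_a,2\}\le1/\tau .
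\]
Now apply \eqref{eq:menu}.
\end{proof}

We combine the quotas by choosing one at random. The next lemma follows the argument of \citet{GTV25} for PS. It prices each object by the inverse of the amount of it that agents can secure.

\begin{lemma}\label{lem:prices}
Fix a profile and a set $I=\{s_0,\dots,s_0+L-1\}$ of integers. For $s\in I$, let $P^s$ be a random assignment and $X^s$ a set of at most $\beta_sn2^{-s}$ objects. Suppose that the last set $X^s$ is empty, and that $P^s_i(U_i(a))\ge2^{-s}$ for all $i$ and all $a\in A_i\setminus X^s$. Then $P=\frac1L\sum_{s\in I}P^s$ satisfies
\[
\frac1n\sum_i\rho_i(Q,P)\le L\Big(2^{s_0}+\sum_{s\in I}\beta_s\Big)\qquad\text{for every random assignment }Q.
\]
\end{lemma}

\begin{proof}
Let $s_a$ be the smallest $s\in I$ with $a\notin X^s$, and put $p_a=2^{s_a}$. Since $p_a-2^{s_0}=\sum_{s_0\le s<s_a}2^s$, we have
\[
\sum_a(p_a-2^{s_0})\le\sum_{s\in I}2^s|X^s|\le n\sum_{s\in I}\beta_s .
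\]
Let $S$ be an upper contour set of $i$. For every $a\in S$ we have $P_i(S)\ge P_i(U_i(a))\ge1/(Lp_a)$. Hence
\[
Q_i(S)\le P_i(S)\cdot L\sum_{a\in S}p_aQ_{i,a},
\qquad\text{so}\qquad
\rho_i(Q,P)\le L\sum_{a\in O}p_aQ_{i,a}.
\]
The rows and columns of $Q$ sum to at most one. Therefore
\[
\sum_{i,a}p_aQ_{i,a}\le2^{s_0}n+\sum_a(p_a-2^{s_0}),
\]
and the claim follows.
\end{proof}

\begin{theorem}\label{thm:main}
The mechanism $\varphi^*=\frac1L\sum_{s=1}^L\varphi^{2^{-s}}$ is strategy-proof, envy-free, anonymous and neutral. Its efficiency loss is at most $4L^3$. In particular, for every profile and all consistent utilities, its Nash welfare is at least $1/(4L^3)$ times the maximum.
\end{theorem}

\begin{proof}
The axioms follow from Theorems~\ref{thm:axioms} and~\ref{thm:best}. By Theorem~\ref{thm:blocked}, Lemma~\ref{lem:prices} applies with $s_0=1$, $X^s=B^s$ and $\beta_s=8(L-s)$. The loss is at most $L(2+4L(L-1))\le4L^3$. Lemma~\ref{lem:cardinal} gives the last statement.
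\end{proof}

The recursion \eqref{eq:star} ranges over all sets of agents. A cruder safe forecast avoids this, at the cost of one more logarithm. It is constructed in Appendix~\ref{app:poly}.

\begin{theorem}\label{thm:poly}
There is a strategy-proof, envy-free, anonymous and neutral mechanism with efficiency loss $O(\log^4n)$ whose outcome can be computed in time polynomial in $n$ and $|O|$.
\end{theorem}

We turn to the number of agents served. The \emph{size} of $P$ is $\sum_{i,a}P_{i,a}$. We compare it with a maximum matching of agents to acceptable objects.

\begin{theorem}\label{thm:size}
At every profile, the size of the outcome of $\varphi^1$ is at least $1/(8L+1)$ times the size of a maximum matching.
\end{theorem}

\begin{proof}
Let $F$ be the set of agents who are assigned with probability one. An agent $j\notin F$ takes the full ration of every $a\in A_j$. She reaches $a$ under $d^j$, and $d^j\le M\vee2$ by Lemma~\ref{lem:key}. So she reaches $a$ under $M\vee4$, and Lemma~\ref{lem:classes}(1) with $\ell=1$ shows that $M_a>1$. Thus $a$ belongs to some class $B_\ell$, and $P_{j,a}\ge1/(2\ell)$.

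Count the pairs $(j,a)$ such that $a\in B_\ell$ and $j$ reaches $a$ under $M\vee4\ell$. By Lemma~\ref{lem:classes}, there are at least $|B_\ell|\,\ell/2$ of them, and each member of $F$ is in at most $4\ell$. An agent $j\notin F$ is in at most $2\ell P_j(B_\ell)$. Hence
\[
|B_\ell|\le8|F|+4\sum_{j\notin F}P_j(B_\ell).
\]
Every matched pair contains an agent of $F$ or an object of one of the $L$ classes. So a matching has size at most
\[
|F|+\sum_\ell|B_\ell|\le(8L+1)|F|+4\sum_{j\notin F}P_j(O)\le(8L+1)\sum_{j\in N}P_j(O).\qedhere
\]
\end{proof}

Theorem~\ref{thm:main} bounds an average over agents. We also have a weaker guarantee for each individual, relative to PS. In PS, during the time interval $[0,1]$, every agent eats her best remaining acceptable object at unit speed.

\begin{theorem}\label{thm:individual}
For every $t\in(0,1]$ there is an $s\in\{1,\dots,L\}$, depending only on $n$ and $t$, with the following property. Whenever PS gives an agent probability at least $t$ on one of her upper contour sets, $\varphi^{2^{-s}}$ gives her probability at least $\frac1{12}\sqrt{t/(nL)}$ on that set.

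In particular, one strategy-proof and envy-free mechanism gives every agent her top choice with probability at least $1/(12\sqrt{nL})$ at every contention-free profile.
\end{theorem}

\begin{proof}
Let $q$ be the power of two with $6\sqrt{nL/t}\le q<12\sqrt{nL/t}$. Note that $q\ge8$. If $q\ge2^L$, take $s=L$. Every ration is at least $1/n\ge2^{-L}$, so every upper contour set receives $2^{-L}\ge1/q$.

Otherwise take $s$ with $2^s=q$. Suppose that PS gives agent $i$ at least $t$ on her upper contour set $S$. Then some $a\in S$ is available throughout $[0,t)$. Let $J$ be the set of agents who accept $a$ and rank only objects of $B^s$ above it. Throughout $[0,t)$ they all eat from $B^s\cup\{a\}$. By Theorem~\ref{thm:blocked} and $q<4n$,
\[
|J|\le\frac{|B^s|+1}{t}\le\frac{8nL}{qt}\le\frac q4 .
\]
Put $K=J+i$, so that $2(|K|+1)\le q/2+4\le q$. An agent $j\notin K$ who accepts $a$ ranks some $b\notin B^s$ above it. Lemma~\ref{lem:key} gives $\Phi^*_b(K+j)\le q$, so the ration of $b$ alone fills her quota. Thus $K$ is $a$-closed, and $d^i_a\le|K|\le q$. By \eqref{eq:menu}, agent $i$ receives $1/q$ on $S$.

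At a contention-free profile, PS gives each agent her top choice with probability one. So the last statement is the case $t=1$.
\end{proof}

The mechanism $\varphi^*$ assigns each agent with probability at most $1/L$. On the classical domain, the waste can be made small by mixing with equal division.

\begin{corollary}\label{cor:waste}
Consider the classical domain, and let $\varepsilon\in(0,1]$. There is a strategy-proof and envy-free mechanism that assigns each agent with probability at least $1-\varepsilon$ and has efficiency loss at most $8L^3/\varepsilon$. At contention-free profiles, it gives every agent her top choice with probability at least $\varepsilon/(24\sqrt{nL})$.
\end{corollary}

\begin{proof}
Put weight $1-\varepsilon$ on equal division, weight $\varepsilon/2$ on $\varphi^*$, and weight $\varepsilon/2$ on the mechanism of Theorem~\ref{thm:individual} for $t=1$.
\end{proof}

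For example, take $\varepsilon=1/L$. The probability of being unassigned tends to zero, and the loss is $O(\log^4n)$. The top-choice guarantee exceeds the bound $2/n$ of \citet{BE23} by a factor of $n^{1/2-o(1)}$.

\section{Conclusion}

When objects may be left unassigned, exact strategy-proofness and exact envy-freeness are compatible with a polylogarithmic efficiency loss, using rankings alone. With at least $n$ objects, the best possible loss lies between $\ln n$ and $O(\log^3n)$. We have not tried to optimize the constants, and the bounds improve on $n/2$ only for large $n$.

Three questions remain open. The first is whether the loss can be reduced to $O(\log n)$, so that strategy-proofness would cost only a constant factor beyond envy-freeness. The second is whether every individual agent can be guaranteed a polylogarithmic fraction of her PS probabilities. The third is whether a polylogarithmic loss is possible on the classical domain with no waste at all.

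\appendix
\section{Proof of Theorem \ref{thm:poly}}\label{app:poly}

We smooth the classification of Lemma~\ref{lem:classes}, so that hiding one more agent changes it by at most a constant. The smoothed classification is itself a safe forecast.

Fix a quota $\tau$. For $d\in(0,\infty)^O$ and $a\in A_j$, define
\[
\sigma_j(a,d)=\sum_{b\,\succ_j\,a}\frac1{d_b},
\qquad
x_j(a,d)=\max\Big\{0,\ 1-\frac{\sigma_j(a,d)}{4L\tau}\Big\}.
\]
For $a\notin A_j$ put $x_j(a,d)=0$. The \emph{claim} of $j$ on $a$ is $c_j(a,d)=2x_j(a,d)^L$. It lies in $[0,2]$ and is nondecreasing in $d$. By Bernoulli's inequality,
\begin{equation}\label{eq:claim}
c_j(a,d)\ge1\qquad\text{whenever $j$ reaches $a$ under $2d$.}
\end{equation}

For every $K\subseteq N$, including the empty set, and every power of two $\ell$, define
\begin{align*}
G^\ell_a(K)&=\max\Big\{64L\ell,\ \max_{k>\ell}Y^k_a(K)\Big\},\\
D^\ell_a(K)&=2|K|+\sum_{j\notin K}c_j\big(a,G^\ell(K)\big),\\
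Y^\ell_a(K)&=\min\Big\{2\ell,\ \max\big\{0,\ \lceil4D^\ell_a(K)-2\ell\rceil\big\}\Big\}.
\end{align*}
Here $k$ ranges over powers of two. We always have $D^\ell_a(K)\le2n$, so $Y^\ell_a(K)=0$ for $\ell\ge2^{L+1}$. The remaining values are determined in the order $\ell=2^L,\dots,2,1$. Put
\[
\Phi_a(K)=\max\Big\{1,\ \max_\ell Y^\ell_a(K)\Big\}.
\]
Since $Y^k_a(K)\le2k$, we have $G^\ell(K)=\Phi(K)\vee64L\ell$.

\begin{lemma}\label{lem:lipschitz}
For $j\notin K$ and every $a$, we have $\Phi_a(K)\le\Phi_a(K+j)\le\Phi_a(K)+16$.
\end{lemma}

\begin{proof}
We prove both inequalities for each $Y^\ell$, by downward induction on $\ell$. Write $G=G^\ell(K)$, $G'=G^\ell(K+j)$ and $\eta=1/(4L\ell)$. By induction,
\[
G_b\le G'_b\le G_b+16\le(1+\eta)G_b\qquad\text{for every }b.
\]
Hiding $j$ replaces her claim by $2$ and does not lower any other claim. So $D^\ell_a$ and $Y^\ell_a$ do not decrease.

If $D^\ell_a(K)\ge\ell$, then $Y^\ell_a(K)=2\ell$ and it cannot increase. Assume that $D^\ell_a(K)<\ell$. For an agent $h$ who accepts $a$, we have $\sigma_h(a,G')\ge(1-\eta)\sigma_h(a,G)$. It follows that $x_h(a,G')\le x_h(a,G)+\eta$ for every $h$. Put
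\[
Z=\Big(\sum_{h\notin K+j}x_h(a,G)^L\Big)^{1/L},
\]
and define $Z'$ in the same way from $G'$. Then $Z^L\le\ell$. Minkowski's inequality gives $Z'\le Z+n^{1/L}\eta\le Z+2\eta$. By convexity,
\[
(Z')^L-Z^L\le(\ell^{1/L}+2\eta)^L-\ell\le\ell\big((1+2\eta)^L-1\big)\le\ell\big(e^{1/(2\ell)}-1\big)\le1 .
\]
So the other agents' claims rise by at most $2$ in total. The contribution of $j$ also rises by at most $2$. Hence $D^\ell_a$ rises by at most $4$, and $Y^\ell_a$ by at most $16$.
\end{proof}

\begin{lemma}
$\Phi$ is a safe forecast.
\end{lemma}

\begin{proof}
Independence is clear from the definition, and Lemma~\ref{lem:lipschitz} gives monotonicity. Fix $a$ and a nonempty $K$. Let $\ell$ be the power of two with $\ell\le\Phi_a(K)<2\ell$. Then $Y^\ell_a(K)<2\ell$, so $D^\ell_a(K)<\ell$. Let
\[
K'=K\cup\big\{j\notin K:c_j(a,G^\ell(K))\ge1\big\}.
\]
We have $|K'|\le D^\ell_a(K)<\ell$. For $j\notin K'$ and every object $b$, Lemma~\ref{lem:lipschitz} gives
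\[
\Phi_b(K'+j)\le\Phi_b(K)+16\ell\le2G^\ell_b(K).
\]
The claim of $j$ on $a$ under $G^\ell(K)$ is less than one. So by \eqref{eq:claim}, she does not reach $a$ under $\Phi(K'+j)$. Thus $K'$ is $a$-closed, and $|C_a(K)|<\ell\le\Phi_a(K)$.
\end{proof}

\begin{lemma}\label{lem:polycount}
If $\tau=2^{-s}$ with $s\ge5$, then $O(L^2n\tau)$ objects satisfy $\Phi_a(\emptyset)>1/(2\tau)$. Every other object satisfies $d^i_a\le1/\tau$ for all $i$.
\end{lemma}

\begin{proof}
The second statement follows from $d^i_a\le\Phi_a(\{i\})\le\Phi_a(\emptyset)+16$ and $16\le1/(2\tau)$.

Let $E_\ell$ be the set of objects for which $\ell$ is the largest level with $Y^\ell_a(\emptyset)>0$. Each $a\in E_\ell$ satisfies
\[
D^\ell_a(\emptyset)>\ell/2,\qquad\Phi_a(\emptyset)\le2\ell,\qquad G^\ell_a(\emptyset)=64L\ell .
\]
Fix an agent, and number her acceptable objects in $E_\ell$ as $0,1,2,\dots$ in her order. Under $G^\ell(\emptyset)$, object number $r$ has $\sigma\ge r/(64L\ell)$. Her total claim on $E_\ell$ is therefore at most
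\[
2+64L\ell\int_0^{4L\tau}2\Big(1-\frac{\sigma}{4L\tau}\Big)^L d\sigma\le2+512L\ell\tau .
\]
Summing over agents and dividing by $\ell/2$ gives $|E_\ell|\le4n/\ell+1024Ln\tau$.

An object with $\Phi_a(\emptyset)>1/(2\tau)$ lies in some $E_\ell$ with $1/(2\tau)\le\ell\le2^L$. So there are at most $(L+1)(8+1024L)n\tau$ such objects.
\end{proof}

To prove Theorem~\ref{thm:poly}, average the rationing mechanisms given by these forecasts for $\tau=2^{-s}$, where $s=5,\dots,L+4$. The result is strategy-proof and envy-free by Theorem~\ref{thm:axioms}. It is anonymous and neutral by symmetry.

For $s<L+4$, let $X^s$ be the exceptional set in Lemma~\ref{lem:polycount}. For $s=L+4$ we may take $X^s=\emptyset$, because $d^i_a\le n$. By \eqref{eq:menu}, Lemma~\ref{lem:prices} applies with $s_0=5$ and $\beta_s=O(L^2)$. The efficiency loss is therefore $O(L^4)$.

Finally, one evaluation of $\Phi$ involves $L+1$ levels. At these levels the entries of $G^\ell$ are integers of magnitude $O(nL)$, so all arithmetic is on rationals of polynomial length. The procedure in Lemma~\ref{lem:closure} finds each $C_a(\{i\})$ with at most $n^2$ evaluations. Hence the outcome is computed exactly in polynomial time. \qed

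\end{document}
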